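\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\title{Compressive Spectral Estimation in Time Nearly Linear in the Sparsity: Stability and Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace methods stably resolve frequencies separated by more than two Rayleigh lengths, but they read the whole record. Sparse Fourier transforms run in time nearly linear in the number $s$ of frequencies, but the separation they require grows with $s$ and with the accuracy. We show that the resolution of the former and the cost of the latter can be had together.

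For any fixed separation above two Rayleigh lengths, and given bounds on the sparsity, signal and noise, a randomized algorithm finds every frequency whose amplitude exceeds a constant times the noise level. It returns no spurious frequency and its error has the minimax order. It uses $s$ times a polylogarithmic number of samples and exact arithmetic operations. The constant two cannot be lowered.

The algorithm also applies to arbitrary frequency sets, at a cost polylogarithmic in a given bound on a Vandermonde condition number. For every such set, in the limit of small bounded noise and for worst-case phases, its error at each frequency is within a constant factor of the least error attainable from all samples of a record shorter by a fixed fraction. The factor depends only on that fraction.
\end{abstract}

\section{Introduction}

Write $e(t)=e^{2\pi i t}$ and consider the single snapshot
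\begin{equation}\label{model}
y^\ep_t=y_t+\ep_t,\qquad y_t=\sum_{j=1}^s x_j\,e(-\om_jt),\qquad t=0,1,\dots,M .
\end{equation}
The distinct frequencies $\cS=\{\om_1,\dots,\om_s\}\subset\TT=\mathbb R/\ZZ$ and the nonzero amplitudes $x_j\in\CC$ are unknown. Let $|\xi|_\TT$ be the distance from $\xi$ to $\ZZ$ and $d(\om,\om')=|\om-\om'|_\TT$. Distances are measured against the Rayleigh length, $1\,\mathrm{RL}=1/M$.

Fannjiang \cite{F} proved a stability bound for Single-Snapshot ESPRIT when the frequencies are separated by slightly more than $2$ RL. The same threshold appears for MUSIC \cite{LF} and for the matrix pencil method, and Moitra \cite{Mo} showed that it is sharp. Finer error bounds for ESPRIT are given in \cite{LLF,DELZ,HL}, and Gradient-MUSIC attains the minimax error at a separation of about $8$ RL \cite{FLL}. All these methods read the $M+1$ samples and compute an $s$-dimensional singular subspace of a matrix of order $M/2$, which takes order $sM$ operations just to write down. Convex methods can work with $s\,\mathrm{polylog}\,M$ samples \cite{TBSR,CC}, but they solve a semidefinite program of order $M$.

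Sparse Fourier transforms for off-grid frequencies \cite{BCGLS,PS,JLS} are much cheaper. The algorithm of Price and Song \cite{PS} takes time nearly linear in $s$, but it needs a separation of order $\log(s/\delta_0)$ RL to reach relative precision $\delta_0$. The logarithm arises because each frequency is isolated by a filter, and a filter with small leakage has a wide main lobe. The gap-free algorithm of \cite{CKPS} has cost polynomial in $s$ and approximates the signal without identifying its frequencies.

It is therefore natural to ask whether reading few samples and computing little must cost resolution or stability. We show that it need not.

\subsection{Main results}

Let $E=[\ep_{t+t'}]$, $0\le t\le\lfloor M/2\rfloor$, $0\le t'\le\lceil M/2\rceil$, be the Hankel matrix of the noise. The algorithm is given a failure probability $0<\alpha<1$, a budget $B$, a noise level $\nu>0$ and a number $\Gamma$ such that
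\begin{equation}\label{input}
s\le B\le M,\qquad \nu\ge\frac{\|E\|_2}{M}+\frac{\|\ep\|_2}{\sqrt{BM}},\qquad \Gamma\ge\max\Big\{1,\frac{\|x\|_1}{\nu}\Big\}.
\end{equation}
The signal and the noise are fixed, and probabilities refer to the random choices of the algorithm. Exact arithmetic operations, comparisons and evaluations of elementary functions have unit cost. The letters $C,c$ denote positive constants, which are absolute unless they carry a subscript.

\begin{theorem}\label{thm1}
Let $2<\rho\le4$ and $M\ge32/(\rho-2)$. Suppose that the frequencies are separated by at least $\rho$ RL and that \eqref{input} holds. There is an algorithm that, given also $\rho$, uses at most
\[
C_\rho\,B\,\log^C(M\Gamma/\alpha)
\]
nonadaptively chosen samples and operations, and has the following properties with probability at least $1-\alpha$. The frequencies it returns lie within $1/8$ RL of distinct true frequencies. Every $\om_j$ with $|x_j|\ge C_\rho\nu$ is found, with
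\[
d(\hat\om_j,\om_j)\le\frac{C_\rho\,\nu}{M|x_j|},\qquad |\hat x_j-x_j|\le C_\rho\,\nu .
\]
\end{theorem}

One may take $B=s$, and $s$ may be as large as $M/\rho$. The noise condition and the error bounds contain no factor depending on $s$, on $\log M$ or on the dynamic range. Proposition~\ref{prop} shows that no such statement holds for $\rho<2$.

\begin{remark}\label{rem}
The choices $\nu=2\|\ep\|_2/\sqrt M$ and $\nu=2\|\ep\|_\infty$ always satisfy the noise inequality in \eqref{input}. They give the minimax rates of \cite{FLL}. For $B=M$ the algorithm is deterministic and one may take $\nu=3\|E\|_2/M$, so that the noise is measured as in \cite{F}.

For i.i.d.\ complex Gaussian noise of variance $\sigma^2$, one has $\|E\|_2\le C\sigma\sqrt{M\log M}$ with high probability \cite{Me}. Thus $\nu=C\sigma/\sqrt B$ is admissible for $B\le M/\log M$. The resulting trade-off between samples and error is optimal up to logarithms. Indeed, shifting $\om_j$ by $\xi$ changes each sample by at most $2\pi M|\xi x_j|$. The laws of any $m$ samples then differ by at most $m(2\pi M|\xi x_j|/\sigma)^2$ in relative entropy, so a shift of $c\sigma/(M|x_j|\sqrt m)$ cannot be reliably detected.
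\end{remark}

Theorem~\ref{thm1} is a special case of a result for arbitrary frequency sets. Fix
\begin{equation}\label{eta}
0<\eta\le1/4,\qquad \eta M\ge4,\qquad L=\lceil(1-\eta)M/2\rceil .
\end{equation}
Let $\Phi$ be the $L\times s$ Vandermonde matrix with columns $\phi_j=[e(-\om_jt)]_{t=0}^{L-1}$. We assume $s\le L$, so that $\Phi$ has full column rank, and define
\[
\kappa_j=\frac{\sqrt L}{\mathrm{dist}\big(\phi_j,\ \mathrm{span}\{\phi_l:l\ne j\}\big)} .
\]
The algorithm is now also given $\eta$ and two numbers $\kappa,\delta$ with
\begin{equation}\label{input2}
\kappa\ge\frac{\sqrt L}{\sigma_{\min}(\Phi)},\qquad 0<\delta\le\min\Big\{\frac1M,\ \min_{j\ne l}d(\om_j,\om_l)\Big\}.
\end{equation}
Note that $1\le\kappa_j\le\kappa$. The $\kappa_j$ need not be known.

\begin{theorem}\label{thm2}
Assume \eqref{input}--\eqref{input2} and put $\cL=\log(M\kappa\Gamma/\alpha)$. The algorithm of Section~\ref{alg} reads $O(B\eta^{-3}\cL^7)$ nonadaptively chosen samples and performs at most $B(\cL/\eta)^C$ operations. With probability at least $1-\alpha$ the following hold.
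\begin{enumerate}
\item[(i)] The frequencies returned lie within $\delta/8$ of distinct true frequencies.
\item[(ii)] Every $\om_j$ with $|x_j|\ge C\kappa\kappa_j\nu/(\eta M\delta)$ is found, and
\begin{equation}\label{main}
d(\hat\om_j,\om_j)\le\frac C\eta\cdot\frac{\kappa_j^2\,\nu}{M|x_j|}.
\end{equation}
\item[(iii)] If in addition $|x_j|\ge C\kappa_j^3\nu/\eta$, then $|\hat x_j-x_j|\le C\kappa_j^3\nu/\eta$.
\end{enumerate}
\end{theorem}

For fixed $\eta$, the cost stays nearly linear in $s$ as long as $\kappa$ is polynomial in $M$, even if some frequencies are far closer than $1$ RL. The factor $\kappa_j^2$ in \eqref{main} is unavoidable for every frequency set, in the following sense.

\begin{theorem}\label{thm3}
Assume \eqref{eta} and let $M'=\lfloor(1-2\eta)M\rfloor$. Take any $s\le L$ distinct frequencies and any nonzero moduli $|x_l|$, with the phases chosen so that $y_t=\sum_l|x_l|\,e(-\om_l(t-M'/2))$. Fix $j$. For all sufficiently small $\epsilon>0$ there is a signal $y'$, with parameters $(\om_l',x_l')$ tending to $(\om_l,x_l)$ as $\epsilon\to0$, such that
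\[
\max_{0\le t\le M'}|y'_t-y_t|\le2\epsilon,\qquad d(\om_j',\om_j)\ge c\,\eta^{11}\,\frac{\kappa_j^2\,\epsilon}{M|x_j|}.
\]
\end{theorem}

The data $(y+y')/2$ are within $\epsilon$ of both signals. So any estimator based on the samples $0,\dots,M'$, whatever its cost, errs by at least half this distance on one of them. With $\nu=2\epsilon$, the bound \eqref{main} is larger only by a factor $C\eta^{-12}$.

\subsection{Sketched Hankel estimation}\label{alg}

We compress the Hankel matrix of the data onto narrow frequency bands, using a window that occupies only a fraction $O(\eta)$ of the record. Each band contains many frequencies, and the rest of the record is used to resolve them. The compressed matrices are small Hankel matrices, and a sparse Fourier transform computes all of them at once.

Splitting the spectrum into bands is the idea of filter diagonalization \cite{WN,MT} and SCAN-MUSIC \cite{FZ}. Subspace methods were combined with aliasing in \cite{PTV}. The obstacle to a sharp guarantee is that the window attenuates neighboring frequencies by every possible amount, so a compressed matrix has no reliable rank or spectral gap. We therefore replace SVD truncation by a regularized range test. The test function is the reciprocal of Capon's spectrum \cite{Ca} with diagonal loading, up to normalization.

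For integers $q,r\ge1$ let $g_{q,r}$ be the $r$-fold convolution of the uniform distribution on $\{0,\dots,q-1\}$. It is a probability vector supported in $[0,r(q-1)]$ and bounded by $1/q$. Any one of its values can be computed in $O(r^2)$ operations by inclusion--exclusion. Its transform $\hat g_{q,r}(\xi)=\sum_tg_{q,r}(t)e(-t\xi)$ satisfies
\begin{equation}\label{win}
|\hat g_{q,r}(\xi)|\le\min\Big\{1,\frac1{2q|\xi|_\TT}\Big\}^r,\qquad
|\hat g_{q,r}(\xi)|\ge\frac12\quad\text{if }\ r(q-1)|\xi|_\TT\le\frac13 .
\end{equation}
The first bound follows by summing a geometric series. For the second, all phases in the sum lie within $\pi/3$ of the central one.

Let $N$ be the power of two with $M\le N<2M$, and set
\begin{gather*}
r=\lceil3\log_2(M\kappa\Gamma/\alpha)\rceil,\qquad q=\Big\lceil\frac{\eta M}{16r}\Big\rceil,\qquad D=r(q-1),\qquad g=g_{q,r},\qquad G=g*g,\\
Q=\Big\lceil\frac q8\Big\rceil,\qquad n_0=\Big\lceil\frac{L+D}Q\Big\rceil,\qquad n_1=\Big\lfloor\frac{\eta M}{4Q}\Big\rfloor,\qquad n=n_0+n_1 .
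\end{gather*}
We have $D\le\eta M/16$, and either $Q=1$ or $Q\le q/4\le\eta M/32$. Since $(n_0-1)Q\le L+D-1$, it follows that
\begin{equation}\label{par}
n_1Q\ge\frac{\eta M}8,\qquad (n-1)Q+D\le\frac M2,\qquad \frac{3M}8\le L\le nQ\le M .
\end{equation}
Both $n$ and $N/q$ are $O(r/\eta)$. The decimated imaging vector and the cells are
\[
v(\om)=n^{-1/2}[e(-mQ\om)]_{m=0}^{n-1},\qquad I_b=\Big\{\om:d(\om,b/N)\le\frac1{2N}\Big\},\quad b\in\ZZ_N .
\]

\medskip\noindent\textbf{Step 1.} For $m=0,\dots,2n-2$ use Lemma~\ref{sft} below, with $k=\lceil4B(N/q)^2\rceil$, to compute a sparse approximation $\tilde u_m$ of
\[
u_m(b)=\sum_{t=0}^{2D}G(t)\,y^\ep_{mQ+t}\,e(bt/N),\qquad b\in\ZZ_N .
\]
By \eqref{par} all indices lie in the record. Call $b$ \emph{active} if $\tilde u_m(b)\neq0$ for some $m$.

\medskip\noindent\textbf{Step 2.} With $K_b=n^{-1}[\tilde u_{m+m'}(b)]_{m,m'=0}^{n-1}$ and $\lambda=8\nu$, define $R_b\ge0$ by
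\begin{equation}\label{R}
R_b(\om)^2=\min_{p\in\CC^n}\Big\{\|K_bp-v(\om)\|_2^2+\lambda^2\|p\|_2^2\Big\}
=\lambda^2\,v(\om)^*(K_bK_b^*+\lambda^2I)^{-1}v(\om).
\end{equation}
For inactive $b$ we have $R_b\equiv1$, and nothing is computed.

\medskip\noindent\textbf{Step 3.} For each active $b$ with $R_b$ nonconstant, list the endpoints of $I_b$. For each critical point of $R_b^2$ in $I_b$, also list a point of $I_b$ within $1/(\pi M\Gamma)$ of it. Accept a listed pair $(b,\om)$ if
\[
R_b(\om)\le\theta_0:=\frac{\eta M\delta}{2000\,\kappa}.
\]

\medskip\noindent\textbf{Step 4.} Sort the accepted points around $\TT$ and put neighbors at distance at most $\delta/2$ in the same group. From each group take the pair $(b,\hat\om)$ with the least value $R_b(\hat\om)$. Return $\hat\om$ and
\[
\hat x=\big(\hat G(\hat\om-b/N)\,v(\hat\om)^Tp\big)^{-1},
\]
where $p$ is the minimizer in \eqref{R} at $\hat\om$. If the bracket vanishes, set $\hat x=0$.

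\section{Stability analysis}

We begin with the discrete sparse Fourier transform. The proof uses the standard hashing method of \cite{GMS,HIKP}. It is included because we need an entrywise error bound.

\begin{lemma}\label{sft}
Let $N\le2^r$ be a power of two, $f\in\CC^{\ZZ_N}$ and $u(b)=\sum_tf_t\,e(bt/N)$. Suppose that $\|u\|_2\le2^r\nu$ and that $\sum_{b\notin\Omega}|u(b)|^2\le k\nu^2$ for some set $\Omega$ with $|\Omega|\le k$. From $O(kr^4)$ nonadaptively chosen entries of $f$, and in $O(kr^5)$ operations, one can list the nonzero entries of a vector $\tilde u$ such that $\|\tilde u-u\|_\infty\le\nu$ with probability at least $1-2^{-r}$.
\end{lemma}

\begin{proof}
Let $P'=C_1kr$ with $C_1$ a large integer, let $r'=2r+8$ and $h=g_{P',r'}$, and let $P$ be the least power of two with $P\ge2r'P'$. If $P\ge N$, compute $u$ by the FFT. Otherwise perform $5r$ independent rounds of the following.

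Draw an odd $\mu\in\ZZ_N$ and $a_0\in\ZZ_N$ uniformly and independently. Put $a_m=a_0+N/2^m$ for $1\le m\le\log_2N$. For each $a\in\{a_0,a_1,\dots\}$ one FFT of length $P$ yields
\[
Z_a(l)=N\sum_th(t)f_{a+\mu t}\,e(lt/P)=\sum_bu(b)\,e(-ab/N)\,\hat h(\mu b/N-l/P),\qquad l\in\ZZ_P .
\]
Fix $b$. Let $l/P$ be a grid point nearest to $\mu b/N$ and put $\gamma=\hat h(\mu b/N-l/P)$. By \eqref{win}, $|\gamma|\ge1/2$. Call the round \emph{good for $b$} if
\begin{equation}\label{good}
|Z_a(l)-\gamma\,u(b)\,e(-ab/N)|\le\nu/16\qquad\text{for all }a\in\{a_0,a_1,\dots\}.
\end{equation}

Say that $b'\ne b$ \emph{collides} if $|\mu(b'-b)/N|_\TT\le2/P'$. The point $\mu(b'-b)/N$ is uniform on the odd multiples of $2^{-m}$ for some $m\ge1$, so a collision has probability at most $8/P'$. If $b'$ does not collide, its factor $\hat h$ in $Z_a(l)$ has modulus at most $2^{-r'}$.

Let $\mathcal A$ be the event that no element of $\Omega\setminus\{b\}$ collides. It depends only on $\mu$ and fails with probability at most $8k/P'$. Each $a$ is uniform and independent of $\mu$. By orthogonality of characters, the square of the left side of \eqref{good}, times the indicator of $\mathcal A$, has mean at most $(8k/P'+4^{-r-8})\nu^2$. By Markov's inequality the round fails to be good for $b$ with probability at most
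\[
8k/P'+256(r+1)\big(8k/P'+4^{-r-8}\big)\le1/10 .
\]
Hoeffding's inequality and a union bound show that, with probability at least $1-N4^{-r}\ge1-2^{-r}$, a strict majority of the rounds is good for every $b$. Assume this event.

Suppose $|u(b)|>\nu$ and the round is good for $b$. The relative error in \eqref{good} is then at most $1/8$, so the argument of $Z_{a_m}(l)/Z_{a_0}(l)$ differs from that of $e(-b/2^m)$ by less than $\pi/2$. Given $b$ modulo $2^{m-1}$, the two possible values of $e(-b/2^m)$ are antipodal. Hence $b$ is determined bit by bit. Running this decoder on every $l$ in every round gives a list of at most $5rP$ indices, which contains every $b$ with $|u(b)|>\nu$.

Set $\tilde u=0$ off the list. For $b$ on the list, the estimate $Z_{a_0}(l)e(a_0b/N)/\gamma$ is within $\nu/8$ of $u(b)$ in each good round. Define $\tilde u(b)$ by the medians of the real and imaginary parts of these estimates. Then $\|\tilde u-u\|_\infty\le\nu$. The counts follow from $P=O(kr^2)$.
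\end{proof}

For $b\in\ZZ_N$ let
\[
J_b=\{j:d(\om_j,b/N)<1/q\},\qquad V=[v(\om_j)]_{j\in J_b},\qquad X=\mathrm{diag}\big(x_j\hat G(\om_j-b/N)\big)_{j\in J_b}.
\]
We suppress the dependence of $V$ and $X$ on $b$. By \eqref{win}, $|\hat G(\om_j-b/N)|\le4^{-r}$ for $j\notin J_b$. The next lemma says that the Vandermonde decomposition survives compression, with only a constant loss in the noise level.

\begin{lemma}\label{dec}
With probability at least $1-\alpha$,
\begin{equation}\label{van}
\|K_b-VXV^T\|_2\le\lambda\qquad\text{for all }b\in\ZZ_N .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{model},
\begin{equation}\label{split}
u_m(b)=\sum_jx_j\hat G(\om_j-b/N)\,e(-mQ\om_j)+\sum_tG(t)\,\ep_{mQ+t}\,e(bt/N).
\end{equation}
We check the hypotheses of Lemma~\ref{sft}. The set $\Omega=\{b:J_b\ne\emptyset\}$ has at most $3sN/q\le k$ elements. Parseval's identity, the bound $G\le1/q$ and \eqref{input} give
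\[
\Big(\sum_{b\notin\Omega}|u_m(b)|^2\Big)^{1/2}\le\sqrt N\,4^{-r}\|x\|_1+\frac{\sqrt N}{q}\|\ep\|_2\le\nu+\sqrt B\,\frac Nq\,\nu\le\sqrt k\,\nu .
\]
Also $\|\ep\|_\infty\le\|E\|_2\le M\nu$, so $\|u_m\|_2\le\sqrt N(\Gamma+M)\nu\le2^r\nu$. Therefore, with probability at least $1-(M+1)2^{-r}\ge1-\alpha$, we have $\|\tilde u_m-u_m\|_\infty\le\nu$ for all $m$.

On this event $K_b-VXV^T$ is a sum of three matrices. The errors $\tilde u_m-u_m$ and the frequencies outside $J_b$ each contribute a matrix with entries at most $\nu/n$ in modulus, hence of norm at most $\nu$. The noise term in \eqref{split} contributes $n^{-1}A^TE'A$. Here $E'$ is the leading square submatrix of $E$ of order $\lfloor M/2\rfloor+1$, and
\[
A_{t,m}=g(t-mQ)\,e\big(b(t-mQ)/N\big),\qquad 0\le t\le\lfloor M/2\rfloor,\quad 0\le m<n .
\]
The absolute column sums of $A$ equal $1$. Since $g$ is an average of uniform distributions on $q$ consecutive integers, the absolute row sums are at most $\lceil q/Q\rceil/q\le2/Q$. Schur's test gives $\|A\|_2^2\le2/Q$. So the third matrix has norm at most $2\|E\|_2/(nQ)\le6\nu$.
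\end{proof}

Next we show that decimation preserves the conditioning of each band. Let $V_0$ consist of the first $n_0$ rows of $V$.

\begin{lemma}\label{ing}
For all $z\in\CC^{J_b}$ and $j\in J_b$ we have $\|z\|_2\le3\kappa\|V_0z\|_2$ and $|z_j|\le3\kappa_j\|V_0z\|_2$.
\end{lemma}

\begin{proof}
Let $f(t)=\sum_{l\in J_b}z_l\,e(-\om_lt)$, and let $w$ be the convolution of $g$ with the indicator of $\{0,\dots,L-1\}$. Then $0\le w\le1$ and $w$ is supported in $[0,L+D-1]$. A time shift changes only the phases of the $z_l$, so
\[
F:=\frac1L\sum_tw(t)|f(t)|^2=\sum_ag(a)\,\frac1L\sum_{t=0}^{L-1}|f(t+a)|^2\ge\max\Big\{\frac{\|z\|_2^2}{\kappa^2},\frac{|z_j|^2}{\kappa_j^2}\Big\}.
\]
Expanding the indicator of $Q\ZZ$ in characters gives
\[
\frac QL\sum_mw(mQ)|f(mQ)|^2=F+\frac1L\sum_{a=1}^{Q-1}\sum_{l,l'\in J_b}z_l\overline{z_{l'}}\;\hat w\Big(\om_l-\om_{l'}+\frac aQ\Big).
\]
If $Q=1$ the last term is absent. Otherwise $1/Q\ge4/q$ and $d(\om_l,\om_{l'})<2/q$, so every value of $\hat w$ that occurs has modulus at most $L2^{-r}$. The last term is then at most $Qs2^{-r}\kappa^2F\le F/2$ in modulus. The left side is at most $(nQ/L)\|V_0z\|_2^2\le\frac83\|V_0z\|_2^2$. Hence $F\le9\|V_0z\|_2^2$.
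\end{proof}

We also need the following inequality, valid for every integer $m\ge1$:
\begin{equation}\label{notch}
\Big(\frac1m\sum_{a=1}^m|e(a\xi)-1|^2\Big)^{1/2}\ge\frac49\min\{1,m|\xi|_\TT\}.
\end{equation}
If $m|\xi|_\TT\ge1$, the mean square is at least $2-1/(m|\xi|_\TT)\ge1$. Otherwise keep the terms with $a\le\max\{1,\lfloor m/2\rfloor\}$. There are at least $m/3$ of them, and each satisfies $|e(a\xi)-1|\ge4a|\xi|_\TT$.

The main estimate says that $R_b$ is small at each strong frequency, and is small only near true frequencies. It makes no assumption on the other entries of $X$, which may lie above, at or below the noise level.

\begin{lemma}\label{key}
Assume \eqref{van}.
\begin{enumerate}
\item[(a)] If $\om_j\in I_b$, then $R_b(\om_j)\le68\,\kappa_j\nu/|x_j|$.
\item[(b)] If $\om\in I_b$ and $R_b(\om)\le\theta_0$, then there is $j\in J_b$ with
\[
d(\om,\om_j)\le\frac{250\,\kappa_j}{\eta M}\,R_b(\om)\le\frac\delta8 .
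\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $j\in J_b$, and $|X_{jj}|\ge|x_j|/2$ by \eqref{win}. By Lemma~\ref{ing} the functional $Vz\mapsto z_j$ has norm at most $3\kappa_j$. So there is $p$ with $XV^Tp=\mathbf e_j$ and $\|p\|_2\le6\kappa_j/|x_j|$, where $\mathbf e_j$ is the $j$th coordinate vector. Then $K_bp-v(\om_j)=(K_b-VXV^T)p$, and $R_b(\om_j)\le\sqrt2\,\lambda\|p\|_2$.

(b) Let $p$ be the minimizer in \eqref{R} and put $z=XV^Tp$. By \eqref{van} the residual $\zeta=Vz-v(\om)$ satisfies
\begin{equation}\label{res}
\|\zeta\|_2\le\|K_bp-v(\om)\|_2+\lambda\|p\|_2\le\sqrt2\,R_b(\om)=:\theta\le\frac{\eta M\delta}{1000\,\kappa}.
\end{equation}
As $\theta<1$, the set $J_b$ is not empty. Write $d_l=d(\om,\om_l)$ and let $j$ minimize $d_l$ over $J_b$. We may assume $d_j>0$. For $l\in J_b$ we have $|Q(\om-\om_l)|_\TT=Qd_l$. This is trivial if $Q=1$, and otherwise follows from $d_l\le2/q$ and $Q\le q/4$.

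We use shift invariance to eliminate $v(\om)$ from the residual. For $1\le a\le n_1$ and $0\le m<n_0$,
\[
e(aQ\om)\,\zeta_{m+a}-\zeta_m=(V_0z^{(a)})_m,\qquad z^{(a)}_l=\big(e(aQ(\om-\om_l))-1\big)z_l .
\]
Thus $\|V_0z^{(a)}\|_2\le2\theta$. Apply Lemma~\ref{ing} to $z^{(a)}$, average the squares over $a$, and use \eqref{notch} and \eqref{par}. With $\beta_l=\frac49\min\{1,\eta Md_l/8\}$ this gives
\[
\sum_{l\in J_b}\beta_l^2|z_l|^2\le(6\kappa\theta)^2,\qquad \beta_j|z_j|\le6\kappa_j\theta .
\]
On the other hand,
\[
|v(\om)^*v(\om_l)|\le\min\Big\{1,\frac1{2nQd_l}\Big\}\le\frac{18\,\beta_l}{\eta Md_l}.
\]
The frequencies with $l\in J_b\setminus\{j\}$ are $\delta$-separated and at least $\delta/2$ from $\om$. Hence the sum of $d_l^{-2}$ over them is at most $2\delta^{-2}\sum_{m\ge1}(m-\frac12)^{-2}=\pi^2\delta^{-2}$. By the Cauchy--Schwarz inequality,
\[
1-\theta\le|v(\om)^*Vz|\le\frac{108\,\theta}{\eta M}\Big(\frac{\kappa_j}{d_j}+\frac{\pi\kappa}\delta\Big).
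\]
By \eqref{res} the second term on the right is at most $0.34$, and $\theta\le0.01$. Therefore $d_j\le170\,\kappa_j\theta/(\eta M)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Assume \eqref{van}, which holds with probability at least $1-\alpha$.

(i) By Lemma~\ref{key}(b) each accepted point is within $\delta/8$ of a true frequency. Two points near the same frequency are at most $\delta/4$ apart, and two points near different frequencies are at least $3\delta/4$ apart. So the groups in Step 4 correspond to distinct frequencies.

(ii) For $C$ large the hypothesis gives $70\kappa_j\nu/|x_j|\le\theta_0$. Choose $b$ with $\om_j\in I_b$. By Lemma~\ref{key}(a), $R_b(\om_j)\le\theta_0<1$, so $b$ is active. Moreover $R_b$ is not constant. Otherwise the whole arc $I_b$, whose length exceeds $\delta/2$, would lie within $\delta/8$ of $\cS$.

Let $\om^*$ minimize $R_b$ on $\{\om\in I_b:d(\om,\om_j)\le\delta/4\}$. Lemma~\ref{key}(b) gives $d(\om^*,\om_j)\le\delta/8$. So $\om^*$ is an endpoint of $I_b$ or a critical point of $R_b^2$. Step 3 therefore lists a point $\om'$ with
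\[
d(\om',\om^*)\le\frac1{\pi M\Gamma}\le\frac{\nu}{\pi M|x_j|}\le\frac\delta8 .
\]
By \eqref{R}, $R_b(\om)$ is the norm of a contraction applied to $v(\om)$. By \eqref{par}, $v$ is $\pi M$-Lipschitz. Thus $R_b(\om')\le R_b(\om_j)+\nu/|x_j|\le70\kappa_j\nu/|x_j|$. It follows that $\om'$ is accepted and belongs to the group of $\om_j$. The pair $(b',\hat\om_j)$ selected from this group satisfies
\begin{equation}\label{sel}
R_{b'}(\hat\om_j)\le70\,\kappa_j\nu/|x_j| .
\end{equation}
Lemma~\ref{key}(b) now gives $j\in J_{b'}$ and \eqref{main}.

(iii) Work in the band $b'$. Let $p$ be the minimizer at $\hat\om_j$, let $z=XV^Tp$, and put $\tau=\kappa_j^3\nu/(\eta|x_j|)$. By Lemma~\ref{ing}, \eqref{res}, \eqref{sel} and \eqref{main},
\[
|z_j-1|\le3\kappa_j\|Vz-v(\om_j)\|_2\le3\kappa_j\big(\sqrt2R_{b'}(\hat\om_j)+\pi M\,d(\hat\om_j,\om_j)\big)\le C\tau .
\]
The function $\psi(\om)=\hat G(\om-b'/N)\,v(\om)^Tp$ satisfies $x_j\psi(\om_j)=z_j$ and $|\psi'|\le2\pi M\|p\|_2$. By \eqref{sel}, $\|p\|_2\le R_{b'}(\hat\om_j)/\lambda\le9\kappa_j/|x_j|$. Hence $|x_j\psi(\hat\om_j)-1|\le C\tau$. The hypothesis makes this at most $1/2$, and then $\hat x_j=1/\psi(\hat\om_j)$ satisfies $|\hat x_j-x_j|\le C\tau|x_j|$.

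It remains to count the cost. Step 1 makes $O(r/\eta)$ calls to Lemma~\ref{sft} with $k=O(Br^2/\eta^2)$. So it reads $O(B\eta^{-3}r^7)$ samples, and both its operation count and the number of active cells are at most $B(r/\eta)^C$. For each active cell, the coefficients of the trigonometric polynomial $R_b^2$ cost $O(n^3)$ operations. In the variable $\tan(\pi Q(\om-b/N))$, its critical points in $I_b$ are the roots in an interval of a real polynomial of degree less than $2n$. Bisection with a Sturm sequence locates them to the required accuracy in $O(r)$ levels, keeping $O(n)$ intervals at each level. Step 4 needs one sort and one $n\times n$ linear solve per group. Since $r=O(\cL)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We use the discrete Ingham inequality in the form
\[
\sigma_{\min}(\Phi)^2\ge L-1/\Delta
\]
for frequencies separated by $\Delta$ \cite{MV,AB}. Take $\eta=(\rho-2)/8$ and $\Delta=\rho/M$. Then \eqref{eta} holds and $L\Delta\ge(1-\eta)(1+4\eta)\ge1+2\eta$. Hence $\sigma_{\min}(\Phi)^2\ge\eta L$. Apply Theorem~\ref{thm2} with $\kappa=\eta^{-1/2}$ and $\delta=1/M$.
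\end{proof}

Theorem~\ref{thm2} also covers the standard model of super-resolution.

\begin{corollary}\label{cor}
Assume \eqref{input} with $B=s$ and $M\ge16s$. Suppose that $\ell\ge2$ of the frequencies form a cluster with spacing at least $\delta$, where $\delta\le1/M$, and that each remaining frequency is at least $1$ RL from all the others. If $\nu\le c_s(M\delta)^{2\ell-1}\min_j|x_j|$, then with probability at least $1-\alpha$ all $s$ frequencies are found, and
\[
d(\hat\om_j,\om_j)\le\frac{C_s\,\nu}{M|x_j|}\times
\begin{cases}(M\delta)^{2-2\ell}&\text{in the cluster},\\ 1&\text{outside it}.\end{cases}
\]
The cost is at most $C_s\log^C(\Gamma/(\alpha\delta))$.
\end{corollary}

\begin{proof}
Take $\eta=1/4$ and write $w_l=e(-\om_l)$. If a polynomial $T$ of degree less than $L$ equals $1$ at $w_j$ and vanishes at the other $w_l$, then pairing its coefficients with the columns of $\Phi$ gives
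\begin{equation}\label{dual}
\kappa_j^2\le L\int_\TT|T(e(\xi))|^2\,d\xi .
\end{equation}
We construct $T$ as in \cite{LL}. By \eqref{notch}, for each $l\ne j$ there is an integer $1\le a_l\le L/(2s)$ with $|w_j^{a_l}-w_l^{a_l}|\ge c_s\min\{1,Md(\om_j,\om_l)\}$. With $L_0=\lceil L/2\rceil$ let
\[
T(w)=\frac1{L_0}\sum_{t<L_0}(w/w_j)^t\ \prod_{l\ne j}\frac{w^{a_l}-w_l^{a_l}}{w_j^{a_l}-w_l^{a_l}} .
\]
Then \eqref{dual} gives $\kappa_j\le C_s(M\delta)^{1-\ell}$ in the cluster and $\kappa_j\le C_s$ outside it. Since $L/\sigma_{\min}(\Phi)^2\le L\|\Phi^\dagger\|_F^2=\sum_j\kappa_j^2$, we may apply Theorem~\ref{thm2} with $\kappa=C_s(M\delta)^{1-\ell}$.
\end{proof}

\section{Resolution analysis}

By duality, the sensitivity of $\om_j$ is governed by polynomials with double zeros at the other nodes, while $\kappa_j$ is governed by polynomials of half the degree with simple zeros. To compare the two we take an approximate square root. The tool is the discretization of logarithmic potentials familiar from weighted approximation \cite{To}. Below, $w_l=e(-\om_l)$ and $\|A\|_\infty$ is the maximum of $|A|$ on the unit circle.

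\begin{lemma}\label{root}
In the setting of Theorem~\ref{thm3}, let $A$ be a polynomial of degree at most $M'$ with $|A(w_j)|=1$ and with zeros of order at least two at all $w_l$, $l\ne j$. Then $\kappa_j^2\le C\eta^{-11}\|A\|_\infty$.
\end{lemma}

\begin{proof}
After a rotation, $w_j=1$. Write $A=\Pi^2U$ with $\Pi(w)=\prod_{l\ne j}(w-w_l)$. Reflecting a zero across the circle, with the usual rescaling, preserves $|A|$ on the circle. So we may assume that all zeros of $U$ lie in the closed unit disk.

Let $\mu$ be the sum of the harmonic measures of these zeros, where a zero on the circle contributes a point mass. We regard $\mu$ as a measure on $[0,1]$. Its mass is $\deg U$, and
\[
\log|U(w)|=\mathrm{const}+\int\log|w-e(t)|\,d\mu(t),\qquad |w|>1 .
\]
Let $F(t)=\mu([0,t])/2$ and $t_m=\min\{t:F(t)\ge m\}$ for $1\le m\le\lfloor\deg U/2\rfloor$. Put $\tilde U(w)=\prod_m(w-e(t_m))$. The counting function of the $t_m$ is $\lfloor F\rfloor$. Integration by parts therefore gives, for smooth real $\psi$,
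\begin{equation}\label{disc}
\Big|\sum_m\psi(t_m)-\frac12\int\psi\,d\mu\Big|\le\max|\psi|+\int_0^1|\psi'| .
\end{equation}

Fix $|w|=1$, put $\varrho=1+1/M$, and take $\psi(t)=\log\big(|\varrho w-e(t)|/|\varrho-e(t)|\big)$. The two distances are at least $1/M$ and differ by at most $2|w-1|$. Hence $|\psi|\le\log(1+2M|w-1|)$. The function $\exp(2\psi)$ is a ratio of trigonometric polynomials of degree one, so it is constant or takes each value at most twice per period. Thus $\int|\psi'|\le4\max|\psi|$, and \eqref{disc} yields
\[
\Big|\frac{\tilde U(\varrho w)}{\tilde U(\varrho)}\Big|^2\le(1+2M|w-1|)^{10}\,\Big|\frac{U(\varrho w)}{U(\varrho)}\Big| .
\]
Define $T_0(w)=\Pi(w)\tilde U(\varrho w)/(\Pi(1)\tilde U(\varrho))$. It has degree at most $M'/2$, equals $1$ at $1$, and vanishes at the other nodes. For $|a|\le1=|w|$ we have $|w-a|\le|\varrho w-a|$. Consequently $|\Pi(w)|\le|\Pi(\varrho w)|$ and $|U(\varrho)|\ge|U(1)|$. Also $|A(\varrho w)|\le\varrho^M\|A\|_\infty\le3\|A\|_\infty$ by the maximum principle. Therefore
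\[
|T_0(w)|^2\le3\|A\|_\infty(1+2M|w-1|)^{10},\qquad|w|=1 .
\]

Finally let $T(w)=T_0(w)\sum_tg_{q',6}(t)w^t$ with $q'=\lceil\eta M/24\rceil$. Its degree is at most $M'/2+\eta M/4\le L-1$. By \eqref{dual} and \eqref{win},
\[
\kappa_j^2\le3L\|A\|_\infty\int_{-1/2}^{1/2}(1+4\pi M|\xi|)^{10}\min\Big\{1,\frac{12}{\eta M|\xi|}\Big\}^{12}d\xi\le C\eta^{-11}\|A\|_\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Use the centered times $t=-M'/2,\,-M'/2+1,\dots,M'/2$, and put $\varphi_l(t)=e(-\om_lt)$ and $\dot\varphi_l(t)=-2\pi it\,\varphi_l(t)$. Let $\Delta$ be the distance in the maximum norm from $\dot\varphi_j$ to the complex span of all the $\varphi_l$ and of the $\dot\varphi_l$ with $l\ne j$. We claim that
\begin{equation}\label{Delta}
\Delta\le\bar\Delta:=C\eta^{-11}M/\kappa_j^2 .
\end{equation}

Suppose $\Delta>0$. By duality there is a vector of $\ell^1$ norm one that annihilates this span and pairs with $\dot\varphi_j$ to give $\Delta$. Let $W$ be the polynomial of degree at most $M'$ with these coefficients. Then $W$ has zeros of order at least two at $w_l$ for $l\neq j$, and
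\[
W(w_j)=0,\qquad |W'(w_j)|=\Delta/(2\pi),\qquad |W(w)|\le M|w-w_j|\quad\text{for }|w|=1 .
\]
The polynomial $A(w)=W(w)/\big((w-w_j)W'(w_j)\big)$ satisfies the hypotheses of Lemma~\ref{root}, and $\|A\|_\infty\le2\pi M/\Delta$. This proves \eqref{Delta}.

The conjugate-linear isometry $f(t)\mapsto\overline{f(-t)}$ fixes every $\varphi_l$ and $\dot\varphi_l$. Averaging a best approximation with its image, we obtain \emph{real} numbers $a_l,b_l$ with $b_j=1$ and $\|\sum_l(a_l\varphi_l+b_l\dot\varphi_l)\|_\infty\le\bar\Delta$. Define
\[
y^{(\tau)}(t)=\sum_l(|x_l|+\tau a_l)\,e\big(-(\om_l+\tau b_l/|x_l|)\,t\big).
\]
Then $\|y^{(\tau)}-y^{(0)}\|_\infty\le\tau\bar\Delta+O(\tau^2)$ as $\tau\downarrow0$. Take $\tau=\epsilon/\bar\Delta$. For small $\epsilon$ the two signals differ by at most $2\epsilon$, and their $j$th frequencies differ by $\epsilon/(\bar\Delta|x_j|)$.
\end{proof}

For completeness we show that the separation in Theorem~\ref{thm1} is sharp. The phenomenon is due to Moitra \cite{Mo}.

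\begin{proposition}\label{prop}
Let $0<\rho<2$, let $s$ be sufficiently large in terms of $\rho$, and let $M\ge2s$. There are two signals, each with at most $s$ frequencies separated by $\rho$ RL, whose samples differ by at most $\exp(-c_\rho s)$. The largest amplitude among them has modulus $1$, and every frequency of one is at least $\rho/2$ RL from every frequency of the other.
\end{proposition}

\begin{proof}
Let $q_0=\lceil4/(2-\rho)\rceil$, $r_0=\lfloor(2s-1)/(q_0-1)\rfloor$ and $h=g_{q_0,r_0}$. For $0\le l<2s$, give the frequency $l\rho/(2M)$ the amplitude $h(l)e(l\rho/4)/\max h$. The even $l$ form one signal and the odd $l$ the other. Their difference at time $t$ is
\[
\hat h\Big(\frac12+\frac{\rho(t-M/2)}{2M}\Big)\Big/\max h .
\]
For $0\le t\le M$ the argument is at distance at least $(2-\rho)/4\ge1/q_0$ from $\ZZ$. Since $\max h\ge1/(2s)$, the difference is at most $2s\,2^{-r_0}$ in modulus by \eqref{win}.
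\end{proof}

Thus below $2$ RL, even at exponentially small noise, no estimator can both locate the strongest frequency to better than $\rho/4$ RL and avoid spurious output at that scale.

\section{Conclusion}

Every fixed separation above $2$ RL, the threshold obtained for Single-Snapshot ESPRIT in \cite{F}, can be handled with a number of samples and operations nearly linear in the sparsity. To our knowledge, no earlier algorithm of this cost was proved stable at any constant multiple of the Rayleigh length. Compared with \cite{PS}, the logarithmic separation is replaced by the sharp constant, at the price of more logarithmic factors in the cost. Compared with \cite{FLL}, the minimax error is obtained at any fixed separation above $2$ RL instead of about $8$ RL, and without reading the whole record.

For general frequency sets, Theorems~\ref{thm2} and~\ref{thm3} identify $\kappa_j^2$ as the small-noise amplification at $\om_j$ for worst-case phases, up to a fixed fraction of the aperture. For a single cluster, Corollary~\ref{cor} attains the minimax frequency rates of Batenkov, Goldman and Yomdin \cite{BGY} in their noise range. This includes the factor $1/M$, which in our normalization is absent from the ESPRIT bounds of \cite{LLF,HL}.

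The guarantee holds for each signal with high probability, not for all signals with one sampling pattern. The cost is polynomial in $1/(\rho-2)$ and in $\log\kappa$, so it is no longer nearly linear when $\kappa$ is exponential in $s$. We have not optimized the constants or the powers of the logarithms, and we have not analyzed rounding errors.

\end{document}
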